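# A Dimension-Free Wishart Principle for High Dimensional Sample Covariance and Spatial-Sign Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional methods for normal data are often made robust by using the spatial-sign covariance matrix in place of the sample covariance matrix. Their theory is then rebuilt case by case, often with weaker rates. We prove a general comparison with the Wishart law that transfers the Gaussian theory directly. Suppose that one observation is within bounded Rényi divergence of a Gaussian vector, in both directions. Then the sample covariance matrix of $n$ independent copies is within bounded Rényi divergence of a Wishart matrix, and the bound depends neither on $n$ nor on the dimension $p$. Under the same condition, the entire matrix obeys a four moment theorem in total variation. Spatial signs with independent random lengths satisfy the condition. Hence, for elliptical data with a well conditioned shape matrix and $n=O(p)$, every high-probability statement about the Gaussian sample covariance matrix holds for a randomly weighted spatial-sign covariance matrix, at the same sample size and without moment conditions. For convex events the weights can be omitted. An unknown center costs an arbitrarily small fraction of the sample. As an application, we obtain the Gaussian rate for the differential graph in sparse quadratic discriminant analysis.

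## 1 Introduction

Discriminant analysis, principal component analysis and graphical modeling all rely on sample covariance matrices. For normal data these matrices are Wishart, and their behavior is known in detail even when the dimension exceeds the sample size. In sparse quadratic discriminant analysis (QDA), for example, Cai and Zhang (2021) estimate an $s_1$-sparse differential graph $\mathbf D=\mathbf\Sigma_2^{-1}-\mathbf\Sigma_1^{-1}$ with Frobenius error of order $\sqrt{s_1\log p/n}$.

For heavy-tailed elliptical data, a standard remedy is to run the same procedure on spatial signs. Han and Liu (2018) do this for principal components, using signs of pairwise differences, and Lu and Feng (2025) do it for precision matrices. Feng (2026) surveys the area. Our starting point is the method SSQDA of Shen and Feng (2025), which applies the idea to the program of Cai and Zhang. Its guarantee for $\mathbf D$ has order $s_1(p^{-1/2}+\sqrt{\log p/n})$, and its slower classification rate is attributed to heavy tails. This raises a question that is not specific to QDA: does the substitution lose anything, or do all Gaussian guarantees survive it?

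Existing comparisons concern particular features of the matrix. Lu and Feng (2025) control its entries. Li et al. (2022) find its limiting spectrum and the fluctuations of linear spectral statistics. Zhang, Cheng and Singer (2016) compare Tyler's estimator with a Wishart matrix in spectral norm when $p<n$. Drašković and Pascal (2018) justify a Wishart approximation of M-estimators in fixed dimension. To treat all procedures at once, one has to compare the laws of the whole matrices. In growing dimension, Bubeck and Ganguly (2018) give such a comparison for Gram matrices with independent log-concave entries. It passes through a normal limit, which requires $n\gg p^3$.

In this paper we compare with the Wishart law directly, with no relation between $n$ and $p$. The divergence between a non-Gaussian sample and a Gaussian sample grows linearly in $n$. Theorem 1 shows that the divergence between their sample covariance matrices stays bounded, provided the second moments agree and the divergence of a single observation is bounded. No ellipticity, smoothness or independence of coordinates is assumed. Theorem 2 shows that what remains of the difference is governed by fourth moments. Theorem 3 applies these results to spatial signs. It gives necessary and sufficient conditions for contiguity to the Wishart law and for convergence in total variation.

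Several ingredients have precedents. Hermite expansions of Rényi divergences appear in Bobkov, Chistyakov and Götze (2019). Splitting a regular component off a distribution is classical in local limit theory; see Bally and Caramellino (2016). The smallness of a rotation-averaged quartic polynomial underlies the spectral gap of the Kac model (Carlen, Carvalho and Loss, 2003). Tao and Vu (2012) proved a four moment theorem for local eigenvalue statistics of covariance matrices with independent entries. Our main estimate, Lemma 4, shows that averaging over rotations of the sample offsets the number of ways to choose $m$ perturbed observations out of $n$, in every dimension.

Section 2 defines the estimators, Section 3 states the main results, and Section 4 returns to sparse QDA. Section 5 concludes, and Section 6 contains the proofs. No numerical study is reported.

### 1.1 Notations

For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral and entrywise maximum norms. For a function, $\|\cdot\|_q$ is the $L^q$ norm under the reference measure in use. We write $d_{TV}$ for total variation distance and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $c,C,\lesssim,\asymp$ involve constants that never depend on $n$ or $p$.

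An observation is a random $b\times p$ matrix $\mathbf Y$. The main case is $b=1$, and larger $b$ is used to remove an unknown center. Let $\gamma_{\mathbf\Sigma}$ be the law with independent $N_p(0,\mathbf\Sigma)$ rows, and let $\gamma=\gamma_{\mathbf I}$. If $\mathbf Y_1,\dots,\mathbf Y_n$ are independent with law $P$, then $\mathcal W_n(P)$ denotes the law of $\sum_i\mathbf Y_i^T\mathbf Y_i$. With $N=nb$, the law $\mathcal W_n(\gamma_{\mathbf\Sigma})$ is the Wishart law $W_p(N,\mathbf\Sigma)$.

For $K\ge2$, write $P\preceq_KQ$ if
$$P(A)\le K\,Q(A)^{1/K}\quad\text{for every event }A.$$
Up to a change of constants, this says that a Rényi divergence of some order greater than one is bounded (Lemma 1). We call $P$ and $Q$ *$K$-comparable* if $P\preceq_KQ$ and $Q\preceq_KP$.

## 2 Spatial sign based substitutes for the Wishart matrix

Consider independent copies of the elliptical vector
$$\boldsymbol X=\boldsymbol\mu+r\,\mathbf\Sigma^{1/2}\boldsymbol u,$$
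where $\boldsymbol u$ is uniform on $\mathbb S^{p-1}$ and $r>0$ is independent of $\boldsymbol u$. The law of $r$ is arbitrary. The shape matrix is $\mathbf\Lambda=p\mathbf\Sigma/\mathrm{tr}(\mathbf\Sigma)$.

If $\boldsymbol\mu$ is known, take $n$ observations, set $b=1$, and let $\mathbf V_i=(\boldsymbol X_i-\boldsymbol\mu)/\|\boldsymbol X_i-\boldsymbol\mu\|_2$ be the spatial sign.

If $\boldsymbol\mu$ is unknown, fix $b\ge1$ and divide $n(b+1)$ observations into $n$ groups of size $b+1$. When $p>b$, the differences within group $i$ span a subspace of dimension $b$ almost surely. Let the $p\times b$ matrix $\mathbf V_i$ be an orthonormal basis of it. For $b=1$ this is the sign of a pairwise difference. In general the subspace has the matrix angular central Gaussian law of Chikuse (1990).

Let $\mathbf T_1,\dots,\mathbf T_n$ be independent $W_b(p,\mathbf I_b)$ matrices, drawn independently of the data. Define
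$$\mathbf S^\sharp=\frac1N\sum_{i=1}^n\mathbf V_i\mathbf T_i\mathbf V_i^T,\qquad \bar{\mathbf S}=\mathbb E(\mathbf S^\sharp\mid\text{data})=\frac pN\sum_{i=1}^n\mathbf V_i\mathbf V_i^T. \tag{1}$$
With a known center, $\bar{\mathbf S}$ is $p$ times the usual spatial-sign covariance matrix, and $\mathbf S^\sharp$ attaches independent weights $\chi^2_p/p$ to its terms. In that case $N$ is the sample size. With an unknown center, $N$ is the fraction $b/(b+1)$ of the sample size.

Our benchmark is the Gaussian sample covariance matrix $\hat{\mathbf S}$, with $N\hat{\mathbf S}\sim W_p(N,\mathbf\Lambda)$.

## 3 Theoretical results

We first treat a general law $P$ and then specialize to spatial signs. Each part has one assumption.

**Assumption 1.** (One observation) $P$ is $K$-comparable to $\gamma_{\mathbf\Sigma_0}$ for some positive definite $\mathbf\Sigma_0$.

**Assumption 2.** (The shape matrix) In the model of Section 2, $p>b$ and the eigenvalues of $\mathbf\Lambda$ lie in $[M^{-1},M]$.

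Assumption 1 does not require $P$ to be close to Gaussian, since $K$ can be any constant. It holds, for example, for any density relative to a centered Gaussian law that takes values in $[1/K,K]$. Assumption 2 is the usual eigenvalue condition of the spatial-sign literature. We impose no sparsity and no condition on moments or inverse moments of $r$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\mathbf\Sigma=b^{-1}\mathbb E\,\mathbf Y^T\mathbf Y$. There is $K'$, depending only on $K$, such that for all $n,p,b$ and every Borel set $A$,*
$$\mathcal W_n(P)(A)\le K'\,\{W_p(N,\mathbf\Sigma)(A)\}^{1/K'}, \tag{2}$$
$$W_p(N,\mathbf\Sigma)(A)\le K'\,\{\mathcal W_n(P)(A)+n^{-1/2}\}^{1/K'}. \tag{3}$$

In particular, the Kullback–Leibler divergence of $\mathcal W_n(P)$ from the Wishart law is bounded in terms of $K$ alone. If $n\to\infty$ with $K$ fixed, the two laws are mutually contiguous, however $p$ and $P$ vary. The proof is in Section 6.2.

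Moment conditions on the coordinates could not replace Assumption 1. Suppose the coordinates are i.i.d. and standardized, with nonzero excess kurtosis and eight moments. Then the empirical variance of the diagonal entries separates $\mathcal W_n(P)$ from the Wishart law as $p\to\infty$.

The next theorem identifies what the bounded discrepancy depends on. Here $\mathbf Y^{\otimes4}$ is the fourth tensor power of $\mathrm{Vec}(\mathbf Y)$.

**Theorem 2.** *Let $\mathbf Y\sim P$ and $\tilde{\mathbf Y}\sim\tilde P$. Suppose both laws satisfy Assumption 1 with $\mathbf\Sigma_0=\mathbf I$, and $\mathbb E\,\mathbf Y^T\mathbf Y=\mathbb E\,\tilde{\mathbf Y}^T\tilde{\mathbf Y}$. With constants depending only on $K$,*
$$d_{TV}\{\mathcal W_n(P),\mathcal W_n(\tilde P)\}\lesssim\min\Big\{d_H(P,\tilde P),\ \|\mathbb E\,\mathbf Y^{\otimes4}-\mathbb E\,\tilde{\mathbf Y}^{\otimes4}\|_F+n^{-1/2}\Big\}. \tag{4}$$
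*If $b=1$, $\mathbb E\,\mathbf Y^T\mathbf Y=\mathbf I$, and $\boldsymbol\kappa$ is the difference between the fourth moment tensors of $P$ and $\gamma$, then*
$$\|\boldsymbol\kappa\|_F^2\lesssim d_{TV}\{\mathcal W_n(P),W_p(n,\mathbf I)\}\lesssim\|\boldsymbol\kappa\|_F+n^{-1/2}. \tag{5}$$

Thus, as $n\to\infty$, the whole matrix is asymptotically Wishart exactly when $\|\boldsymbol\kappa\|_F\to0$. The remainder $n^{-1/2}$ is the same in every dimension. A general $\mathbf\Sigma_0$ reduces to $\mathbf I$ by whitening. The proof is in Section 6.3.

For spatial signs, put
$$\mathbf\Psi=\mathbb E\,\mathbf S^\sharp,\qquad\omega=\frac{\|\mathbf\Lambda-\mathbf I\|_F}{\sqrt p}\le M,\qquad\zeta=\frac{N\omega^2}{p}.$$

**Theorem 3.** *Under Assumption 2 the following statements hold, with constants depending only on $M$ and $b$.*

*(i) For all $N$ and $p$, the law of $N\mathbf S^\sharp$ satisfies (2) and (3) with $\mathbf\Sigma=\mathbf\Psi$. Moreover $\|\mathbf\Psi-\mathbf\Lambda\|_F\asymp\omega/\sqrt p$.*

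*(ii) For every Borel set $A$ and every closed convex set $\mathcal C$,*
$$\mathbb P(\mathbf S^\sharp\in A)\le Ce^{C\zeta}\,\mathbb P(\hat{\mathbf S}\in A)^c,\qquad \mathbb P(\bar{\mathbf S}\notin\mathcal C)\le Ce^{C\zeta}\,\mathbb P(\hat{\mathbf S}\notin\mathcal C)^c. \tag{6}$$

*(iii) Let $N\to\infty$. The laws of $\mathbf S^\sharp$ and $\hat{\mathbf S}$ are mutually contiguous if and only if $\zeta=O(1)$. Their total variation distance is at most $C(\omega+\sqrt\zeta)$, and it tends to zero if and only if $\omega+\zeta\to0$.*

The proof is in Section 6.4. In the high dimensional regime $N\lesssim p$, the quantity $\zeta$ is bounded, and the theorem has three consequences.

First, let $A$ be the set of inputs on which some procedure fails. If the procedure succeeds on $\hat{\mathbf S}$ with probability tending to one, it also does so on $\mathbf S^\sharp$, with the same tuning parameters and the same error bound. Exact recovery thresholds and limits in probability therefore transfer with their constants. A failure probability $p^{-a}$ becomes $Cp^{-ca}$.

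Second, bounds on any norm of the estimation error, upper bounds on the largest eigenvalue and lower bounds on restricted eigenvalues all define convex sets. They transfer to the unweighted matrix $\bar{\mathbf S}$ with the same thresholds.

Third, if $\mathbf\Sigma$ is a multiple of the identity plus a perturbation of rank $o(p)$, then $\omega\to0$. In that case every limiting distribution transfers to $\mathbf S^\sharp$ as well.

## 4 Application to sparse quadratic discriminant analysis

Consider independent samples from two elliptical classes whose scatter matrices $\mathbf\Sigma_1,\mathbf\Sigma_2$ have eigenvalues in $[M^{-1},M]$. Form $\bar{\mathbf S}_k$ from class $k$ as in (1), with $N_k$ degrees of freedom and a fixed $b<p$. Let $t_k$ estimate $\tau_k=\mathrm{tr}(\mathbf\Sigma_k)/p$, and put $\tilde{\mathbf\Sigma}_k=t_k\bar{\mathbf S}_k$. As in Cai and Zhang (2021) and Shen and Feng (2025), let
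$$\tilde{\mathbf D}\in\arg\min_{\mathbf H}\Big\{\|\mathrm{Vec}(\mathbf H)\|_1:\ \big\|\tfrac12\tilde{\mathbf\Sigma}_1\mathbf H\tilde{\mathbf\Sigma}_2+\tfrac12\tilde{\mathbf\Sigma}_2\mathbf H\tilde{\mathbf\Sigma}_1-\tilde{\mathbf\Sigma}_1+\tilde{\mathbf\Sigma}_2\big\|_{\max}\le\lambda\Big\}.$$

**Corollary 1.** *Let $N_1\asymp N_2\lesssim p$ and $\eta=\sqrt{\log p/\min(N_1,N_2)}$. Suppose $\mathbf D$ has at most $s_1\ge1$ nonzero entries and $s_1\eta^2\le c$. Take $\lambda=C\eta$. Here $C$ is sufficiently large and $c$ is sufficiently small. Then*
$$\|\tilde{\mathbf D}-\mathbf D\|_F\lesssim\sqrt{s_1}\,\eta$$
*with probability at least $1-O(p^{-1})-\mathbb P(\max_k|t_k/\tau_k-1|>\eta)$.*

This is the Gaussian rate, and it improves the bound of Shen and Feng (2025) by the factor $\sqrt{s_1}$. The tails of $r$ enter only through the two scalars $t_k$. For the trace estimator of that paper, under its moment assumptions, the last probability is $O(1/\log p)$. The proof is in Section 6.5.

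## 5 Conclusion

A bounded departure from normality in each observation does not accumulate in the sample covariance matrix, whatever the dimension. For spatial signs with $N\lesssim p$, this makes the high-probability theory of Wishart matrices available for every radial law.

The results have limits. The constants produced by the proof are not practical. For nonconvex events we need the random weights in (1). An unknown center is removed by grouping, and centering at the spatial median is not covered. Finally, the comparison concerns shape only, so location and scale must be estimated separately.

## 6 Appendix: Proofs of Theorems

### 6.1 Useful lemmas

**Lemma 1.** *Write $\ell=dP/dQ$.*

*(a) If $\|\ell\|_q\le K_0$ with $q>1$, then $P(A)\le K_0Q(A)^{1-1/q}$. If $P\preceq_KQ$, then $\|\ell\|_{1+1/K}\le C(K)$.*

*(b) If $Q\preceq_KP$, then $Q(\ell\le t)\le Kt^{1/K}$.*

*(c) The relation $\preceq_K$ is preserved when the same Markov kernel is applied to both laws. With $K^2$ in place of $K$, it is transitive and passes to products of two laws.*

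*Proof.* The first claim is Hölder's inequality. Next, $tQ(\ell>t)\le P(\ell>t)\le KQ(\ell>t)^{1/K}$ gives $Q(\ell>t)\le(K/t)^{K/(K-1)}$, and $K/(K-1)>1+1/K$. Part (b) follows from $P(\ell\le t)\le t$.

For $0\le f\le1$, integration over level sets and Jensen's inequality give $\int f\,dP\le K(\int f\,dQ)^{1/K}$. This covers kernels. Transitivity is immediate, and for products we change one factor at a time. ∎

**Lemma 2.** *Let $P=N(0,\mathbf I)$, and let $Q$ be centered normal with covariance eigenvalues $a_j\in[M^{-1},M]$. For $0<\epsilon\le1/(2M)$ and $\alpha\in\{-\epsilon,\frac12,1+\epsilon\}$,*
$$\int\Big(\frac{dP}{dQ}\Big)^\alpha dQ=\exp\Big\{\frac12\sum_j\varphi_\alpha(a_j)\Big\},\qquad\varphi_\alpha(a)=\alpha\log a-\log\{1+\alpha(a-1)\}.$$
*Here $-\varphi_{1/2}(a)\asymp(a-1)^2$, and $\varphi_\alpha(a)\le C\epsilon(a-1)^2$ for the other two values of $\alpha$. In particular, $P$ and $Q$ are comparable with a constant depending only on $M$ and a bound for $\sum_j(a_j-1)^2$.*

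*Proof.* The identity is a Gaussian integral. We have $\varphi_\alpha(1)=\varphi_\alpha'(1)=0$. Also $\varphi_\alpha''$ is smooth in $\alpha$ and vanishes at $\alpha=0$ and $\alpha=1$, so Taylor's formula gives the upper bound. Finally, $-\varphi_{1/2}(a)=\log\{1+(\sqrt a-1)^2/(2\sqrt a)\}$. Comparability follows from Lemma 1(a). ∎

Let $J_k$ be the orthogonal projection onto the Hermite polynomials of degree $k$ under a standard Gaussian measure. We use the following dimension-free facts; see Janson (1997).

- A polynomial $f$ of degree at most $k$ satisfies $\|f\|_r\le C(k,r)\|f\|_2$. By duality, $\|J_kh\|_2\le C(k,q)\|h\|_q$ for $q>1$.
- Let $\boldsymbol\xi,\boldsymbol\xi'$ be jointly Gaussian standard vectors with cross-covariance $\mathbf R$. Hermite components of different degrees in $\boldsymbol\xi$ and $\boldsymbol\xi'$ are uncorrelated. If $f=J_kf$, then $|\mathbb Ef(\boldsymbol\xi)f(\boldsymbol\xi')|\le\|\mathbf R\|_2^k\|f\|_2^2$. When $\mathbf R=\rho\mathbf I$, this expectation equals $\rho^k\|f\|_2^2$.

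We say that $h$ has *order at least $k$* if $J_jh=0$ for all $j<k$.

Stack $\mathbf Y_1,\dots,\mathbf Y_n$ into an $N\times p$ matrix $\mathbf Z$. Define
$$\Pi_nG(\mathbf Z)=\mathbb E_{\mathbf O}\,G(\mathbf O\mathbf Z),$$
where $\mathbf O$ is Haar distributed on the orthogonal group $O(N)$. Under $\gamma^{\otimes n}$, the operator $\Pi_n$ is conditional expectation given the maximal invariant $\mathbf Z^T\mathbf Z$. It is therefore a contraction on every $L^q$. We write $h^{\otimes m}$ for $h(\mathbf Y_1)\cdots h(\mathbf Y_m)$. Permutations are orthogonal, so $\Pi_nh^{\otimes m}$ is the same for any choice of $m$ observations.

**Lemma 3.** *If $G$ depends on $m\le n$ observations and has order at least $k\ge1$, then for an absolute constant $C$,*
$$\|\Pi_nG\|_2\le\{C(m+k)/n\}^{k/4}\|G\|_2 .$$

*Proof.* Let $\mathbf O_m$ be the upper left $mb\times mb$ corner of $\mathbf O$. Given $\mathbf O$, the first $mb$ rows of $\mathbf O\mathbf Z$ and of $\mathbf Z$ have cross-covariance $\mathbf O_m\otimes\mathbf I_p$. Since $\|\mathbf O_m\|_2\le1$,
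$$\|\Pi_nG\|_2^2=\mathbb E\,G(\mathbf Z)G(\mathbf O\mathbf Z)\le\mathbb E\|\mathbf O_m\|_2^k\ \|G\|_2^2 .$$
For unit vectors $\boldsymbol x,\boldsymbol y$, the variable $\boldsymbol x^T\mathbf O_m\boldsymbol y$ is distributed as a coordinate of a uniform point on $\mathbb S^{N-1}$. Two $1/4$-nets of size at most $9^{mb}$ give
$$\mathbb P(\|\mathbf O_m\|_2>2t)\le2\cdot81^{mb}e^{-Nt^2/2}.$$
Hence $(\mathbb E\|\mathbf O_m\|_2^k)^{2/k}\le C(mb+k)/N\le C(m+k)/n$. ∎

**Lemma 4.** *Fix $q\in(1,2)$. There are $\epsilon_q\in(0,1)$ and $C$, depending only on $q$, with the following property. If $h$ has order at least $4$ and $\|h\|_q\le\epsilon_q$, then*
$$\|\Pi_n(1+h)^{\otimes n}\|_q\le2. \tag{7}$$
*If in addition $g\in L^q$ is even and has order at least $4$, then*
$$\big\|\Pi_n\{g\otimes(1+h)^{\otimes(n-1)}\}\big\|_q\le C\,e_n(g),\qquad e_n(g):=\frac{\|J_4g\|_2}{n}+\frac{\|g\|_q}{n^{3/2}}. \tag{8}$$
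*The function $1+h$ need not be nonnegative.*

*Proof.* **High degrees.** Put $q_0=(1+q)/2$, and define $\theta\in(0,1)$ by $1/q=\theta/2+(1-\theta)/q_0$. Fix an integer $d\ge6/\theta$ and let $J_{\ge d}=\mathrm{Id}-\sum_{k<d}J_k$. This projection is bounded on $L^{q_0}$.

Consider the operator $\Pi_nJ_{\ge d}^{\otimes m}$ on functions of $m$ observations. By Fubini's theorem, its $L^{q_0}$ norm is at most $C^m$. By Lemma 3 with $k=dm$, its $L^2$ norm is at most $(Cm/n)^{dm/4}$. Since $\theta d/4\ge3/2$, the Riesz–Thorin theorem gives
$$\|\Pi_n(J_{\ge d}f)^{\otimes m}\|_q\le\{C(m/n)^{3/2}\|f\|_q\}^m\qquad(f\in L^q). \tag{9}$$

**Products.** We claim that every $h\in L^q$ of order at least $4$ satisfies
$$\|\Pi_nh^{\otimes m}\|_q\le(C\|h\|_q\,m/n)^m,\qquad1\le m\le n. \tag{10}$$
For $m>n/2$ this holds with $C=2$, because $\Pi_n$ is a contraction.

Let $m\le n/2$. Write $h=u+v$ with $v=J_{\ge d}h$. Then $u$ has order at least $4$ and $\|u\|_2\le C\|h\|_q$. Expand $h^{\otimes m}$ into $2^m$ terms, and take a term with $j$ factors $u$ and $m-j$ factors $v$. Divide the observations into two sets, of sizes $n'=\lceil n/2\rceil$ and $n''=\lfloor n/2\rfloor$, so that the first carries all factors $u$ and the second all factors $v$. Averaging first over the subgroup $O(n'b)\times O(n''b)$ does not change the result of $\Pi_n$. So this term contributes at most
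$$\|\Pi_{n'}u^{\otimes j}\|_2\ \|\Pi_{n''}v^{\otimes(m-j)}\|_q\le(C\|h\|_q\,m/n)^m .$$
Here we used Lemma 3 with $k=4j$, the bound (9), and $n',n''\ge n/3$. This proves (10).

**Summation.** Since $\binom nm\le(en/m)^m$,
$$\|\Pi_n(1+h)^{\otimes n}\|_q\le1+\sum_{m=1}^n\binom nm\|\Pi_nh^{\otimes m}\|_q\le\sum_{m\ge0}(eC\epsilon_q)^m .$$
This gives (7) when $\epsilon_q$ is small.

For (8), evenness allows us to write $g=J_4g+\sum_{6\le k<d}J_kg+J_{\ge d}g$. Lemma 3 and (9) with $m=1$ give $\|\Pi_ng\|_q\le Ce_n(g)$. The function in (8) equals
$$\sum_m\binom{n-1}m\Pi_n(g\otimes h^{\otimes m}).$$
For $m\le n/2$, place $g$ in the set of size $n'$ and the factors $h$ in the set of size $n''$. By (10), these terms total at most $Ce_n(g)\sum_m(C\epsilon_q)^m$. The terms with $m>n/2$ total at most $2^n\epsilon_q^{n/2}\|g\|_q$, which is at most $2^{-n}\|g\|_q$ if $\epsilon_q\le1/16$. Both contributions are $O(e_n(g))$ for small $\epsilon_q$. ∎

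**Lemma 5.** *Let $q,h,g$ be as in Lemma 4, let $R$ be any probability law, and let $w\in(0,1]$. Put*
$$P_h=(1-w)R+w(1+h)\gamma,\qquad P_*=(1-w)R+w\gamma,$$
*and suppose $P_h$ is a probability law. Then, for every $A$,*
$$\mathcal W_n(P_h)(A)\le2\,\{\mathcal W_n(P_*)(A)\}^{1-1/q}, \tag{11}$$
$$\Big|\int\mathbb 1\{\mathbf Z^T\mathbf Z\in A\}\,d\big(g\gamma\otimes P_h^{\otimes(n-1)}\big)\Big|\le Cw^{-3/2}e_n(g). \tag{12}$$

*Proof.* Let $F_k(\mathbf Y_1,\dots,\mathbf Y_k)$ be the conditional probability that $\mathbf Z^T\mathbf Z\in A$ when the other $n-k$ observations are drawn from $R$. Then $0\le F_k\le1$ and $\Pi_kF_k=F_k$. Expanding the product measure gives
$$\mathcal W_n(P_h)(A)=\sum_k\binom nkw^k(1-w)^{n-k}\int F_k\,\Pi_k(1+h)^{\otimes k}\,d\gamma^{\otimes k}.$$
By (7) and Hölder's inequality, the integral is at most $2(\int F_k\,d\gamma^{\otimes k})^{1-1/q}$. Jensen's inequality over $k$ gives (11).

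The same expansion and (8) bound the left side of (12) by $C\,\mathbb E\,e_{k+1}(g)$, where $k\sim\mathrm{Bin}(n-1,w)$. Now
$$\mathbb E(k+1)^{-2}\le2\,\mathbb E\{(k+1)(k+2)\}^{-1}\le2(nw)^{-2},$$
and Jensen's inequality handles the exponents $1$ and $3/2$. ∎

Lemma 5 needs a nearly Gaussian component. The next lemma finds one, even when the density has no positive lower bound.

**Lemma 6.** *Let $P=\ell\gamma$ with $\ell$ even and $\gamma\preceq_KP$. For each $\epsilon\in(0,1]$ there are $\delta=\delta(K,\epsilon)\in(0,1/2]$, a probability law $R$, and an even function $h_0$ of order at least $6$ such that*
$$P=(1-\delta)R+\delta(1+h_0)\gamma,\qquad\|h_0\|_2\le\epsilon .$$

*Proof.* Let $\mathcal B$ be the set of even polynomials $f$ of degree at most $4$ with $\|f\|_2\le1$. For $f\in\mathcal B$ put
$$\rho(f)=(1+f-\ell/\delta)_+ .$$
This function is at most $|1+f|$. It vanishes outside $\{\ell\le\sqrt\delta\}\cup\{1+f\ge\delta^{-1/2}\}$. By Lemma 1(b) and Markov's inequality, that set has measure at most $K\delta^{1/(2K)}+4\delta$. Also $\|1+f\|_4\le C$. So a small $\delta=\delta(K,\epsilon)$ gives $\|\rho(f)\|_2\le\epsilon$ for all $f\in\mathcal B$.

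Let $J=J_0+J_2+J_4$. The map $f\mapsto J\rho(f)$ is continuous and sends the finite-dimensional ball $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $f$. Set
$$h_0=f-\rho(f)=-(\mathrm{Id}-J)\rho(f).$$
This function is even, has order at least $6$, and has norm at most $\epsilon$. Moreover $1+h_0=\min(1+f,\ell/\delta)$. Hence $P-\delta(1+h_0)\gamma$ is a nonnegative measure of mass $1-\delta$, which defines $R$. ∎

### 6.2 The proof of Theorem 1

**Reduction.** Whiten so that $\mathbf\Sigma_0=\mathbf I$. Multiply $\mathbf Y$ on the left by an independent Haar matrix from $O(b)$. This leaves $\mathbf Y^T\mathbf Y$ and $\gamma$ unchanged, and it preserves comparability by Lemma 1(c). Afterwards the density $\ell=dP/d\gamma$ is even, and the rows of $\mathbf Y$ are uncorrelated with common second moment matrix $\mathbf\Sigma$. By Lemma 1(a),
$$\tfrac b2\|\mathbf\Sigma-\mathbf I\|_F^2=\|J_2\ell\|_2^2\le C .$$

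Let $\boldsymbol y$ be the first row of $\mathbf Y$ and let $\boldsymbol x$ be a unit vector. Then $P(|\boldsymbol y\boldsymbol x|\le t)\le Kt^{1/K}$, so $\boldsymbol x^T\mathbf\Sigma\boldsymbol x\ge c$. By Lemma 2, $\gamma_{\mathbf\Sigma}$ is comparable to $\gamma$, and hence to $P$, with a constant depending only on $K$.

We whiten again and enlarge $K$. We may then assume that $\mathbf\Sigma=\mathbf\Sigma_0=\mathbf I$. With $q=1+1/K$, the function $\ell-1$ has order at least $4$ and $\|\ell-1\|_q\le C$.

**Creating a Gaussian component.** Apply Lemma 6 with $\epsilon=\epsilon_q$. Then $R=(1+f)\gamma$, where
$$f=\frac{\ell-1-\delta h_0}{1-\delta}$$
has order at least $4$ and $\|f\|_q\le C$. For $0\le z\le1-\delta$ let
$$Q_z=zR+(1-z)\gamma=(1+zf)\gamma .$$
By (11) with $w=\delta$,
$$\mathcal W_n(P)(A)\le2\{\mathcal W_n(Q_{1-\delta})(A)\}^{1-1/q}. \tag{13}$$

**Moving to the Gaussian law.** For $z,z'\in[0,1-\delta]$,
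$$Q_{z'}=zR+(1-z)\Big(1+\frac{z'-z}{1-z}f\Big)\gamma .$$
If $|z'-z|\le\delta\epsilon_q/(1+\|f\|_q)$, then (11) with $w=1-z$ gives
$$\mathcal W_n(Q_{z'})(A)\le2\{\mathcal W_n(Q_z)(A)\}^{1-1/q}.$$
The interval $[0,1-\delta]$ can be crossed, in either direction, in a number of such steps that depends only on $K$. Therefore $\mathcal W_n(Q_{1-\delta})$ and $\mathcal W_n(\gamma)$ are comparable with a constant depending only on $K$. Together with (13), this proves (2).

**The reverse inequality.** For $0\le t\le1$, the law $P^{(t)}=(1-\delta)R+\delta(1+th_0)\gamma$ is a convex combination of $Q_{1-\delta}$ and $P$. By (12) with $g=\delta h_0$, and because $J_4h_0=0$,
$$\Big|\frac d{dt}\mathcal W_n(P^{(t)})(A)\Big|\le Cn\,e_n(\delta h_0)\le Cn^{-1/2}.$$
So $\mathcal W_n(Q_{1-\delta})(A)\le\mathcal W_n(P)(A)+Cn^{-1/2}$. The comparability just proved now gives (3). ∎

### 6.3 The proof of Theorem 2

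Symmetrize both laws over $O(b)$ as in Section 6.2. This does not increase $d_H(P,\tilde P)$. It replaces the difference of the fourth moment tensors by an average of orthogonal images of that difference, so it does not increase its norm either.

Let $\ell,\tilde\ell$ be the two densities and let $g=\tilde\ell-\ell$. The function $g$ is even and has order at least $4$. Since all lower moments agree,
$$24\,\|J_4g\|_2^2=\|\mathbb E\,\mathbf Y^{\otimes4}-\mathbb E\,\tilde{\mathbf Y}^{\otimes4}\|_F^2 .$$
Put $q_1=1+1/K$, and define $q\in(1,2)$ by $1/q=1/2+1/(2q_1)$. Hölder's inequality gives
$$\|J_4g\|_2\lesssim\|g\|_q\le\big\|\tilde\ell^{1/2}-\ell^{1/2}\big\|_2\,\big\|\tilde\ell^{1/2}+\ell^{1/2}\big\|_{2q_1}\lesssim d_H(P,\tilde P)\le\sqrt2 .$$

Each law $P^{(t)}=(1-t)P+t\tilde P$ satisfies $\gamma\preceq_KP^{(t)}$. Lemma 6 with $\epsilon=\epsilon_q$ decomposes it, with $\delta$ independent of $t$. By (12),
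$$\Big|\frac d{dt}\mathcal W_n(P^{(t)})(A)\Big|\lesssim n\,e_n(g)=\|J_4g\|_2+n^{-1/2}\|g\|_q .$$
Integrating over $t$ proves (4). Taking $\tilde P=\gamma$ gives the upper bound in (5).

For the lower bound, let $h_4=J_4\ell$ and $F=\Pi_n\sum_ih_4(\mathbf Y_i)$. Since $b=1$,
$$\|F\|_2^2=n^2\,\mathbb E(O_{11}^4)\,\|h_4\|_2^2=\frac{3n}{n+2}\cdot\frac{\|\boldsymbol\kappa\|_F^2}{24}.$$
The function $L=\Pi_n\ell^{\otimes n}$ is the likelihood ratio of $\mathcal W_n(P)$ to the Wishart law, evaluated at $\mathbf Z^T\mathbf Z$. By Theorem 1 and Lemma 1(a), $\|L\|_r\le C$ for some $r=r(K)>1$.

The density $\ell$ has no Hermite components of degrees $1$, $2$ or $3$, so $J_4L=F$. The Cauchy–Schwarz inequality, Hölder's inequality and hypercontractivity give
$$\|F\|_2^2=\int(L-1)F\le\|L-1\|_1^{1/2}\Big(\int|L-1|F^2\Big)^{1/2}\lesssim\|L-1\|_1^{1/2}\,\|F\|_2 .$$
Hence $\|L-1\|_1\gtrsim\|\boldsymbol\kappa\|_F^2$. ∎

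### 6.4 The proof of Theorem 3

#### 6.4.1 Auxiliary lemma

The law of $\mathbf T_i$ is orthogonally invariant, so we may take $\mathbf V_i$ to be a uniformly random basis of its span. Let $P$ be the law of $\mathbf Y=\mathbf T_1^{1/2}\mathbf V_1^T$. Then $N\mathbf S^\sharp\sim\mathcal W_n(P)$ and $b^{-1}\mathbb E\,\mathbf Y^T\mathbf Y=\mathbf\Psi$. Put $\mathbf\Delta=\mathbf\Lambda^{-1/2}\mathbf\Psi\mathbf\Lambda^{-1/2}-\mathbf I$.

**Lemma 7.** *Under Assumption 2, $P$ is $K$-comparable to $\gamma_{\mathbf\Lambda}$ with $K=K(M,b)$, and $d_H(P,\gamma_{\mathbf\Lambda})\lesssim\omega$. The eigenvalues of $\mathbf I+\mathbf\Delta$ lie in $[M^{-1},M]$, and $\|\mathbf\Delta\|_F\asymp\omega/\sqrt p$.*

*Proof.* After multiplication by $\mathbf\Lambda^{-1/2}$, the span of $\mathbf V_1$ has a rotation-invariant law. We may therefore take $\mathbf V_1=\mathbf\Lambda^{1/2}\mathbf\Theta\mathbf B^{-1/2}$, where $\mathbf\Theta$ is a uniform $p\times b$ orthonormal frame and $\mathbf B=\mathbf\Theta^T\mathbf\Lambda\mathbf\Theta$. The eigenvalues $a_j$ of $\mathbf B$ lie in $[M^{-1},M]$, and $\mathbb E\,\mathbf B=\mathbf I_b$.

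**Moments.** Let $\mathbf H$ be symmetric with traceless part $\mathbf H_0$, and let $\boldsymbol\theta$ be uniform on the sphere. Then
$$\mathrm{Var}(\boldsymbol\theta^T\mathbf H\boldsymbol\theta)=\frac{2\|\mathbf H_0\|_F^2}{p(p+2)}.$$
By polarization, every entry of $\mathbf\Theta^T\mathbf H_0\mathbf\Theta$ is either such a centered quadratic form or half the difference of two of them. Hence
$$\mathbb E\|\mathbf\Theta^T\mathbf H_0\mathbf\Theta\|_F^2\asymp\|\mathbf H_0\|_F^2/p^2,\qquad\mathbb E\|\mathbf B-\mathbf I\|_F^2\asymp\omega^2/p. \tag{14}$$
The map $\boldsymbol\theta\mapsto\boldsymbol\theta^T\mathbf\Lambda\boldsymbol\theta$ is $2M$-Lipschitz. By concentration on the sphere, the entries of $\sqrt p(\mathbf B-\mathbf I)$ are sub-Gaussian with norm $O(M)$. So
$$\mathbb E\exp(cp\|\mathbf B-\mathbf I\|_F^2)\le2. \tag{15}$$

**Comparability.** Use the polar decomposition $\mathbf Y=\mathbf T^{1/2}\mathbf V^T$. Under $\gamma$, the factor $\mathbf T\sim W_b(p,\mathbf I)$ is independent of $\mathbf V$. Moreover
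$$\frac{d\gamma_{\mathbf\Lambda}}{d\gamma}\propto\exp\big[-\tfrac12\mathrm{tr}\{\mathbf T(\mathbf V^T\mathbf\Lambda^{-1}\mathbf V-\mathbf I)\}\big].$$
Under $\gamma_{\mathbf\Lambda}$, therefore, $\mathbf T$ given $\mathbf V$ is $W_b(p,\mathbf B)$, where $\mathbf B=(\mathbf V^T\mathbf\Lambda^{-1}\mathbf V)^{-1}$. Under $P$ it is $W_b(p,\mathbf I)$. The law of $\mathbf V$ is the same in both cases: it is a uniform basis of the image of a uniform subspace under $\mathbf\Lambda^{1/2}$.

A Wishart matrix is sufficient for the underlying normal sample, so Lemma 2 gives
$$\int\Big(\frac{dP}{d\gamma_{\mathbf\Lambda}}\Big)^\alpha d\gamma_{\mathbf\Lambda}=\mathbb E\exp\Big\{\frac p2\sum_j\varphi_\alpha(a_j)\Big\}.$$
For $\alpha\in\{-\epsilon,1+\epsilon\}$ and small $\epsilon=\epsilon(M,b)$, this is at most $2$ by (15). Comparability follows from Lemma 1(a). The choice $\alpha=1/2$ gives $d_H^2(P,\gamma_{\mathbf\Lambda})\lesssim p\,\mathbb E\|\mathbf B-\mathbf I\|_F^2\lesssim\omega^2$.

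**Bias.** We have $\mathbf I+\mathbf\Delta=(p/b)\,\mathbb E\,\mathbf\Theta\mathbf B^{-1}\mathbf\Theta^T$ and $(p/b)\,\mathbb E\,\mathbf\Theta\mathbf\Theta^T=\mathbf I$. These identities give the eigenvalue bounds, and also
$$\mathrm{tr}(\mathbf H\mathbf\Delta)=\frac pb\,\mathbb E\,\mathrm{tr}\{\mathbf\Theta^T\mathbf H_0\mathbf\Theta(\mathbf B^{-1}-\mathbf I)\}+\frac{\mathrm{tr}\,\mathbf H}{b}\,\mathbb E\,\mathrm{tr}(\mathbf B^{-1}-\mathbf I).$$
By (14), the first term is $O(\|\mathbf H\|_F\,\omega/\sqrt p)$. Since $\mathbf B^{-1}-\mathbf I=-(\mathbf B-\mathbf I)+(\mathbf B-\mathbf I)^2\mathbf B^{-1}$, the second term is $O(\sqrt p\,\|\mathbf H\|_F\,\omega^2/p)$. As $\omega\le M$, we obtain $\|\mathbf\Delta\|_F\lesssim\omega/\sqrt p$.

For the lower bound take $\mathbf H=\mathbf\Lambda-\mathbf I$, which is traceless and has norm $\omega\sqrt p$. Then
$$-\mathrm{tr}(\mathbf H\mathbf\Delta)=\frac pb\,\mathbb E\,\mathrm{tr}\{(\mathbf B-\mathbf I)^2\mathbf B^{-1}\}\gtrsim\omega^2 .$$
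Hence $\|\mathbf\Delta\|_F\gtrsim\omega/\sqrt p$. ∎

#### 6.4.2 Main proof

Part (i) follows from Theorem 1 and Lemma 7.

For the other parts we compare $W_p(N,\mathbf\Psi)$ with $W_p(N,\mathbf\Lambda)$. By Lemma 7, $N\|\mathbf\Delta\|_F^2\asymp\zeta$. By Lemma 2 and sufficiency, the likelihood ratio of either law to the other has $L^{1+\epsilon}$ norm at most $e^{C\zeta}$, with $\epsilon=1/(2M)$. Their Hellinger affinity lies between $e^{-C\zeta}$ and $e^{-c\zeta}$.

**Part (ii).** The first inequality in (6) follows from this comparison and part (i).

For the second, condition on the data and suppose $\bar{\mathbf S}\notin\mathcal C$. There is a linear functional $\phi$ with $\phi(\bar{\mathbf S})>\sup_{\mathcal C}\phi$. The law $W_b(p,\mathbf I)$ is log-concave for $p\ge b+1$. So $\phi(\mathbf S^\sharp)$ is conditionally log-concave or constant, with mean $\phi(\bar{\mathbf S})$. A log-concave real variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Thus
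$$\mathbb 1\{\bar{\mathbf S}\notin\mathcal C\}\le e\,\mathbb P(\mathbf S^\sharp\notin\mathcal C\mid\text{data}). \tag{16}$$
Taking expectations completes (6).

**Part (iii).** If $\zeta$ is bounded, the two Wishart laws are comparable, and part (i) gives mutual contiguity.

If $\zeta\to\infty$ along a subsequence, their affinity tends to zero. There are then sets whose probability tends to one under $W_p(N,\mathbf\Psi)$ and to zero under $W_p(N,\mathbf\Lambda)$. By part (i), $N\mathbf S^\sharp$ belongs to these sets with probability tending to one, so contiguity fails.

Next, whiten by $\mathbf\Lambda$ and apply (4) with $\tilde P=\gamma_{\mathbf\Psi}$. Lemmas 2 and 7 verify the assumptions and give
$$d_{TV}\{\mathcal W_n(P),W_p(N,\mathbf\Psi)\}\lesssim d_H(P,\gamma_{\mathbf\Lambda})+d_H(\gamma_{\mathbf\Lambda},\gamma_{\mathbf\Psi})\lesssim\omega. \tag{17}$$
The two Wishart laws are at distance $O(\sqrt\zeta)$, which proves the upper bound.

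Conversely, suppose that the distance between the laws of $\mathbf S^\sharp$ and $\hat{\mathbf S}$ tends to zero. We have $N\,\mathrm{tr}\,\mathbf S^\sharp\sim\chi^2_{Np}$. On the other hand, $N\,\mathrm{tr}\,\hat{\mathbf S}$ is a sum of $Np$ independent $\chi_1^2$ variables with bounded weights, with mean $Np$ and variance $2Np(1+\omega^2)$. Both are asymptotically normal, so $\omega\to0$. By (17), the distance between the two Wishart laws then tends to zero. The bound on their affinity forces $\zeta\to0$. ∎

### 6.5 The proof of Corollary 1

Let $\mathcal G$ be the set of pairs $(\mathbf W_1,\mathbf W_2)$ of symmetric matrices such that, for $k=1,2$ and all index sets $L$ with $|L|\le4s_1$,
$$\|\mathbf W_k-\mathbf\Sigma_k\|_{\max}\le C_1\eta,\qquad\|(\mathbf W_k-\mathbf\Sigma_k)_{LL}\|_2\le C_1\sqrt{s_1}\,\eta,$$
$$\|\mathbf W_1\mathbf D\mathbf W_2-\mathbf\Sigma_1\mathbf D\mathbf\Sigma_2\|_{\max}\le C_1\eta .$$

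First let $N_k\mathbf W_k\sim W_p(N_k,\mathbf\Sigma_k)$ be independent. For any fixed $a$, a large $C_1$ and a small $c$ make the probability of $\mathcal G^c$ of order $p^{-a}$. Indeed, the first two bounds follow from Bernstein's inequality, a net and a union bound. For the third, write the difference as
$$(\mathbf W_1-\mathbf\Sigma_1)\mathbf D\mathbf W_2+\mathbf\Sigma_1\mathbf D(\mathbf W_2-\mathbf\Sigma_2).$$
The second bound shows that the columns of $\mathbf D\mathbf W_2$ have bounded Euclidean norm. Bernstein's inequality then applies to each entry, conditionally on $\mathbf W_2$ in the first term.

The shape matrices satisfy Assumption 2 with $M^2$ in place of $M$. Choose $a$ large. By (6) and Lemma 1(c), the pair $(\tau_1\mathbf S_1^\sharp,\tau_2\mathbf S_2^\sharp)$ lies in $\mathcal G$ with probability $1-O(p^{-1})$. The set $\mathcal G$ is closed and is convex in each argument separately. Two applications of (16) give the same conclusion for $(\tau_1\bar{\mathbf S}_1,\tau_2\bar{\mathbf S}_2)$. If also $\max_k|t_k/\tau_k-1|\le\eta$, then $(\tilde{\mathbf\Sigma}_1,\tilde{\mathbf\Sigma}_2)$ satisfies the three bounds with a larger constant.

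Since $\mathbf\Sigma_1\mathbf D\mathbf\Sigma_2=\mathbf\Sigma_1-\mathbf\Sigma_2$, the matrix $\mathbf D$ is then feasible. Hence $\boldsymbol v=\mathrm{Vec}(\tilde{\mathbf D}-\mathbf D)$ satisfies $\|\boldsymbol v\|_1\le2\sqrt{s_1}\|\boldsymbol v\|_2$.

Put $\mathbf G=\frac12(\mathbf\Sigma_1\otimes\mathbf\Sigma_2+\mathbf\Sigma_2\otimes\mathbf\Sigma_1)$, and define $\tilde{\mathbf G}$ likewise. Then $\mathbf G\succeq M^{-2}\mathbf I$ and $\|\tilde{\mathbf G}\boldsymbol v\|_\infty\le2\lambda$. On $2s_1$-sparse unit vectors, the quadratic form of $\tilde{\mathbf G}-\mathbf G$ is at most $\eta'=C\sqrt{s_1}\,\eta$ in absolute value. By Lemma 12 of Loh and Wainwright (2012), this implies
$$|\boldsymbol v^T(\tilde{\mathbf G}-\mathbf G)\boldsymbol v|\le27\eta'\big(\|\boldsymbol v\|_2^2+\|\boldsymbol v\|_1^2/s_1\big).$$
For small $c$ we conclude that
$$\frac{\|\boldsymbol v\|_2^2}{2M^2}\le\boldsymbol v^T\tilde{\mathbf G}\boldsymbol v\le4\lambda\sqrt{s_1}\,\|\boldsymbol v\|_2 ,$$
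which is the claim. ∎
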